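# Event-Detecting Multi-Agent MDPs: Approximation Schemes and a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Event-detecting multi-agent MDPs (eMMDPs) model a sensor team that must detect $k$ moving targets early. Kumar and Zilberstein gave a factor-2 approximation for them, and general results on submodular maximization lower the factor to $e/(e-1)$. We show that every factor above 1 is attainable. Our deterministic algorithm collects a $1-\varepsilon$ fraction of the optimal value using $\varepsilon^{-O(k)}$ constraint optimization calls per state and time step. For mobile targets and fixed $\varepsilon$, this is polynomial in the size of the state space and linear in the horizon, on every network. A randomized version separates the cost of planning from the size of the state space. We prove that the exponent $k\log(1/\varepsilon)$ is optimal up to a constant under the Exponential Time Hypothesis, even at induced width 3. On networks of bounded degree, the scheme extends to any number of stationary targets.

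## 1 Introduction

Submodularity is one of the main sources of quality guarantees in multi-agent planning. Kumar and Zilberstein [2009] used it for eMMDPs, in which stationary sensors cooperate to detect moving targets and rewards do not increase over time. Their *locally greedy submodular maximization* algorithm (LGM) applies the method of Fisher *et al.* [1978] and obtains half of the optimal value. Its cost is linear in the size of the state space $S$, quadratic in the horizon $T$, and exponential in the induced width of the network. Constant-factor guarantees have since been proved for other multi-agent models with submodular rewards [Kumar *et al.*, 2017; Chen *et al.*, 2026; Zolfimoselo *et al.*, 2026].

The strongest guarantee we know of for eMMDPs comes from the general theory. A monotone submodular function can be maximized over a matroid to within $1-1/e$ [Calinescu *et al.*, 2011], and deterministically to within $1-1/e-\varepsilon$ [Buchbinder and Feldman, 2024]. The eMMDP matroid has at most $2^k|S|T$ elements. When each target has at least two possible locations we have $2^k\le |S|$, so these algorithms are polynomial in $|S|$. The general theory stops there, because exceeding $1-1/e$ is NP-hard already for coverage functions [Feige, 1998]. Schemes parameterized by the matroid rank, such as that of Sellier [2023], do not help either, since the rank here is $|S|T$.

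Our main contribution is an algorithm, *guided grid planning* (GGP), that replaces these constants by $1-\varepsilon$ (Theorem 2). For mobile targets it takes time $|S|^{O(\log(1/\varepsilon))}\,T$ times a polynomial in the number of agents, whatever the induced width. Its randomized version is linear in $|S|$, like LGM, once each target has $\mathrm{poly}(1/\varepsilon)$ possible locations. We complement it with a matching lower bound (Theorem 1) and an extension to stationary targets (Theorem 3).

GGP is a dynamic program over the probabilities that the targets are still undetected. The usual way to round such a program [Woeginger, 2000] incurs an error at every step. It needs at least $T/\varepsilon$ grid values per target, and the resulting table is not polynomial in $|S|$ and $T$. We show that about $1/\varepsilon^2$ values per target suffice for *every* horizon, because the rounding error can be charged to the reward being collected.

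Several ingredients have earlier sources. Grid interpolation is classical in POMDPs and stochastic control [Lovejoy, 1991; Kushner and Dupuis, 2001]. Steering a system by an auxiliary trajectory, while controlling their squared distance, is *control with a guide* [Krasovskii and Subbotin, 1988; Averboukh, 2014]. We choose the guide by the method of conditional expectations. Grids of linear objectives are used for convex Pareto sets by Diakonikolas and Yannakakis [2008], and Section 4 uses the layering idea of Baker [1994]. What we add is an analysis that gives a *relative* error independent of both the horizon and the range of the rewards.

## 2 The eMMDP model

We use the model and objective of Kumar and Zilberstein [2009]. An instance has the following parts.

- There are $n$ agents, each with at most $a$ actions. An action scans one location or idles. The agents able to scan location $l$ form the set $\mathcal A(l)$.
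- There are $k$ targets. Target $i$ follows a Markov chain on a set $S_i$ of locations, and $S=\times_i S_i$. It is *mobile* if $|S_i|\ge2$ and *stationary* otherwise.
- The state at time $t$ has distribution $P^t$, which the agents do not affect. As in the analysis of LGM, we take these distributions as tabulated.
- A target can be detected when at least $d$ agents scan its location. The attempt succeeds with probability $\sigma\in(0,1]$.
- Detecting target $i$ at time $t$ earns $R_i^t$, where $R_i^1\ge\dots\ge R_i^T\ge R_i^{T+1}:=0$.

Let $\mathcal F(s)$ be the family of target sets on which one joint action can attempt detection in state $s$. It is closed under subsets. The *interaction graph* joins two agents if they can scan a common location, and $m$ denotes its induced width under a given ordering.

Like LGM, we rely on a constraint optimization problem (COP): given $s$ and nonnegative target weights, find a maximum-weight member of $\mathcal F(s)$. We fix a deterministic solver and let $c\ge k$ bound its cost. Bucket elimination gives $c=O((n+k)a^{m+1})$ [Dechter, 1999]. Alternatively, testing each target set by bipartite matching gives $c=2^k\,\mathrm{poly}(n,k)$ on any network. In this notation LGM takes time $O(|S|T(kT+c))$. Running times count arithmetic operations, and our algorithms use rationals of polynomial bit length.

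### 2.1 Policies and their value

A *rule* $f$ selects a set $f(s)\in\mathcal F(s)$ in every state, and a *policy* is a sequence of $T$ rules. A rule used at time $t$ has the *detection vector* $p^t$ given by
$$p_i^t=\sigma\Pr_{s\sim P^t}[\,i\in f(s)\,].$$
Put $q_i^t=\prod_{t'<t}(1-p_i^{t'})$. The value of the policy is $V(p)=\sum_iV_i(p)$, where
$$V_i(p)=\sum_{t=1}^T R_i^t\,p_i^t\,q_i^t=\sum_{t=1}^T(R_i^t-R_i^{t+1})(1-q_i^{t+1}).\tag{1}$$
The first expression is the original definition, and the second follows by summation by parts. All our results concern this objective, which multiplies per-step probabilities, and this class of policies.

We write OPT for the largest value of a policy, and call a policy *$(1-\varepsilon)$-optimal* if its value is at least $(1-\varepsilon)\mathrm{OPT}$. We also apply Eq. (1) to arbitrary arrays $p\in[0,1]^{k\times T}$.

**Lemma 1.** *(a) With the other steps fixed, $V$ is affine in $p^t$. The coefficient $D_i^t$ of $p_i^t$ satisfies $0\le D_i^t\le q_i^tR_i^t$.*

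*(b) Let $\alpha\in[0,1]$. If $\tilde p_i^t\ge\alpha p_i^t$ for all $t$, then $1-\tilde q_i^t\ge\alpha(1-q_i^t)$ for all $t$, and $V_i(\tilde p)\ge\alpha V_i(p)$.*

*Proof.* By Eq. (1),
$$D_i^t=q_i^t\sum_{t'\ge t}(R_i^{t'}-R_i^{t'+1})\prod_{t<t''\le t'}(1-p_i^{t''}),$$
which gives (a). For (b), monotonicity lets us assume $\tilde p_i^t=\alpha p_i^t$. Then $\tilde q_i^t\ge q_i^t$, so $1-\tilde q_i^t=\sum_{t'<t}\alpha p_i^{t'}\tilde q_i^{t'}\ge\alpha(1-q_i^t)$. Now apply Eq. (1). □

In particular, a joint action that happens to scan targets outside $f(s)$ does no harm.

### 2.2 Hardness of near-optimal planning

We first establish what running time one can hope for. Let $N$ be the input length and write $[t]=\{1,\dots,t\}$.

**Theorem 1.** *Under the Exponential Time Hypothesis (ETH), no deterministic algorithm computes $(1-\varepsilon)$-optimal policies in time $2^{o(k\log(1/\varepsilon))}N^{O(1)}$. This holds even if $m=3$, each agent can scan at most two locations, and $|S_i|=2$ for all $i$. In particular, time $|S|^{o(\log(1/\varepsilon))}N^{O(1)}$ is impossible for mobile targets.*

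*Proof.* Knop *et al.* [2018, Theorem 1] prove the following under ETH. No $2^{o(r\log r)}$-time algorithm decides whether $Bx=b$ has a nonnegative integer solution, where $B$ is a 0/1 matrix with $r$ rows and $O(r\log r)$ columns, and $b\in\mathbb N^r$ has $\|b\|_\infty=O(r\log r)$.

Repeating each column $\|b\|_\infty$ times makes the variables binary. We thus have sets $B_1,\dots,B_r\subseteq[T]$ with $2\le T\le\mathrm{poly}(r)$, and we seek $X\subseteq[T]$ with $|X\cap B_j|=b_j$ for all $j$. We may assume $b_j\le|B_j|$. By trying all values, we may also prescribe $h=|X|$.

*A scheduling problem.* Form a tree from a path $z_1,\dots,z_{2r}$ by attaching a path $z_j,u_j,w_j$ at each $z_j$. A *schedule* assigns each vertex $v$ a set $Y_v\subseteq[T]$, so that adjacent vertices get disjoint sets. A *quota* $(v,t,\beta)$ requires $|Y_v\cap[t]|=\beta$. For each $j\in[r]$ we impose these quotas:

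- $(z_{2j-1},T,h)$ and $(z_{2j},T,T-h)$;
- $(w_{2j-1},t,|[t]\setminus B_j|)$ and $(w_{2j},t,|[t]\setminus B_j|)$ for every $t\in[T]$;
- $(u_{2j-1},T,|B_j|-b_j)$ and $(u_{2j},T,b_j)$.

The first group forces the odd $z$-vertices to share one set $X$ of size $h$, and the even ones to receive its complement. The second gives both $w$-vertices the complement of $B_j$. Hence $Y_{u_{2j-1}}\subseteq B_j\setminus X$ and $Y_{u_{2j}}\subseteq B_j\cap X$, and the third group forces $|X\cap B_j|=b_j$. Conversely, a solution $X$ gives a schedule meeting all quotas, by taking equality in these inclusions.

*The eMMDP.* Attach a new leaf $\bar v$ to every vertex $v$. The tree now has $k=12r$ vertices and degree at most 4. Each vertex is a location holding one stationary target. Each edge is an agent that can scan either endpoint. Add private agents until every location has four agents, and set $d=4$.

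The feasible target sets are the independent sets of the tree, so policies are schedules. The interaction graph consists of 4-cliques glued at single agents in a tree pattern, so $m=3$.

Set $\sigma=1/T$ and $\rho=1-\sigma$. Start from zero rewards. For each quota $(v,t,\beta)$, add $\rho^{-\beta}$ to $R_v^1,\dots,R_v^t$ and add $\rho^{\beta-t}$ to $R_{\bar v}^1,\dots,R_{\bar v}^t$. The rewards are nonincreasing. If $v$ and $\bar v$ are scanned $y$ and $\bar y$ times during $[t]$, the quota contributes
$$\rho^{-\beta}(1-\rho^{y})+\rho^{\beta-t}(1-\rho^{\bar y})\ \le\ \rho^{-\beta}+\rho^{\beta-t}-\big(\rho^{y-\beta}+\rho^{\beta-y}\big).$$
This uses $\bar y\le t-y$, and equality holds when $\bar y=t-y$. The last bracket equals 2 if $y=\beta$. Otherwise it is at least $\rho+1/\rho\ge2+\sigma^2$.

Let $W$ be the sum of $\rho^{-\beta}+\rho^{\beta-t}-2$ over the quotas. There are at most $kT/2$ quotas and $\rho^{-T}\le4$, so $W\le3kT$. If all quotas can be met, giving each $\bar v$ the complement of $Y_v$ shows that $\mathrm{OPT}=W$. Otherwise $\mathrm{OPT}\le W-\sigma^2$.

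A $(1-\varepsilon)$-optimal policy with $\varepsilon=1/(4kT^3)$ distinguishes these cases, and $k\log(1/\varepsilon)=O(r\log r)$. To obtain $|S_i|=2$, take two disjoint copies of the network and let all targets switch copies at every step. The attainable values do not change, and $N=2^{O(r)}$ even with tabulated distributions. □

## 3 Grids and eMMDPs

Fix an integer $g\ge4$ and let $\gamma=1/g$. We make three approximations: we restrict the rules, round the probabilities $q_i^t$, and estimate the detection vectors. Each costs $\gamma$ times the *gross reward*
$$C(p)=\sum_{i,t}R_i^tp_i^t .$$
The gross reward can be $T$ times larger than $V(p)$. We therefore begin by showing that a good policy can afford this charge.

### 3.1 A penalized value function

Let $J_\lambda=V-\lambda C$, and let $\mathrm{OPT}_\lambda$ be the maximum of $J_\lambda$ over policies.

**Lemma 2.** *For $0<\lambda\le1$, $\ \mathrm{OPT}_\lambda\ge\big(1-\lambda\ln(e/\lambda)\big)\mathrm{OPT}$.*

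*Proof.* Take an optimal policy with array $p$. Delete target $i$ from the rule at time $t$ whenever $q_i^t\le\lambda$. Since $q_i^t$ is nonincreasing, this affects only a final segment of the horizon for each target. The new policy therefore has penalized value
$$\sum_{i,t}R_i^tp_i^t(q_i^t-\lambda)^+=\sum_{i,t}(R_i^t-R_i^{t+1})\sum_{t'\le t}p_i^{t'}(q_i^{t'}-\lambda)^+ ,$$
where $y^+=\max(y,0)$. Let $\varphi(y)=(1-\lambda/y)^+$, with $\varphi(0)=0$. This function is nondecreasing, so the inner sum satisfies
$$\sum_{t'\le t}(q_i^{t'}-q_i^{t'+1})\,\varphi(q_i^{t'})\ \ge\ \int_{q_i^{t+1}}^1\varphi\ \ge\ (1-q_i^{t+1})\int_0^1\varphi .$$
Finally, $\int_0^1\varphi=1-\lambda\ln(e/\lambda)$, and Eq. (1) completes the proof. □

### 3.2 A small set of rules

The number of rules can be exponential in $|S|$, but few of them are needed. Let $\Theta=\{0,\gamma,2\gamma,\dots,1\}^k$. For $\theta\in\Theta$, the rule $f_\theta^t$ solves the COP in the current state with weights $\theta_iR_i^t$, and then drops all targets with $\theta_i=0$. Let $p^t(\theta)$ be its detection vector. Averaging over states gives
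$$\sum_i\theta_iR_i^t\,p_i^t(\theta)\ \ge\ \sum_i\theta_iR_i^t\,p_i^t\tag{2}$$
for the detection vector $p^t$ of any rule at time $t$. A sequence $\boldsymbol\theta=(\theta^1,\dots,\theta^T)\in\Theta^T$ defines a policy, whose array we denote by $p(\boldsymbol\theta)$.

**Lemma 3.** *For every $\lambda\ge0$, some $\boldsymbol\theta\in\Theta^T$ has $J_\lambda(p(\boldsymbol\theta))\ge\mathrm{OPT}_{\lambda+\gamma}$.*

*Proof.* Start with a policy whose array $p$ maximizes $J_{\lambda+\gamma}$, and replace its rules one at a time.

Consider step $t$, with the other steps at their current values. By Lemma 1(a), $J_\lambda$ is affine in $p^t$ with coefficients $\mu_iR_i^t$, where $\mu_i\le1$. We take $\mu_i=0$ if $R_i^t=0$. Let $\theta_i$ be $\mu_i^+$ rounded down to a multiple of $\gamma$.

We always have $\theta_i\ge\mu_i-\gamma$. If $p_i^t(\theta)>0$, then $\theta_i>0$ and so $\mu_i\ge\theta_i$. Together with Eq. (2), this gives
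$$\sum_i\mu_iR_i^tp_i^t(\theta)\ \ge\ \sum_i\theta_iR_i^tp_i^t(\theta)\ \ge\ \sum_i(\mu_i-\gamma)R_i^tp_i^t .$$
Switching to $f_\theta^t$ thus lowers $J_\lambda$ by at most $\gamma\sum_iR_i^tp_i^t$. After all $T$ replacements, its value is at least $J_\lambda(p)-\gamma C(p)=\mathrm{OPT}_{\lambda+\gamma}$. □

### 3.3 Estimating the detection vectors

We call vectors $\hat p^t(\theta)\in[0,1]^k$ *accurate* if, for all $t$ and $\theta$,
$$\sum_iR_i^t\,\big|\hat p_i^t(\theta)-p_i^t(\theta)\big|\ \le\ \gamma\sum_iR_i^t\,p_i^t(\theta).\tag{3}$$
The exact vectors are accurate and can be computed with $|S|T|\Theta|$ COP calls. Sampling removes the factor $|S|$.

**Lemma 4.** *Let $0<\delta\le1/2$. After $O(k|S|T)$ preprocessing, $O\big(k^3g^4\,T|\Theta|\log(kT|\Theta|/\delta)\big)$ COP calls produce vectors that are accurate with probability at least $1-\delta$.*

*Proof.* Let $\bar p_i^t=\sigma\Pr_{s\sim P^t}[\{i\}\in\mathcal F(s)]$. The event here is simply $|\mathcal A(s_i)|\ge d$. If $\bar p_i^t=0$, we use the estimate zero, which is exact.

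Otherwise, build an alias table for $P^t$ conditioned on this event, in time $O(|S|)$, and draw $Z$ independent states from it. Let $\hat p_i^t(\theta)$ be $\bar p_i^t$ times the fraction of these states for which $i\in f_\theta^t(s)$. This estimate is unbiased.

Take $Z=\lceil k^2g^4\ln(2kT|\Theta|/\delta)\rceil$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$,
$$|\hat p_i^t(\theta)-p_i^t(\theta)|\le\gamma^2\bar p_i^t/k\qquad\text{for all }i,t,\theta .$$

If $\theta_i=0$, the error is zero. If $\theta_i\ge\gamma$, apply Eq. (2) to the rule that selects $\{i\}$ whenever possible. This gives $\gamma R_i^t\bar p_i^t\le\sum_jR_j^tp_j^t(\theta)$. Each term on the left of Eq. (3) is therefore at most $1/k$ times the right side. □

### 3.4 A guided dynamic programming algorithm

It remains to choose $\boldsymbol\theta$. Let $\mathcal G=\{0,\gamma^2,2\gamma^2,\dots,1\}^k$. For $y\in[0,1]^k$, let $\langle y\rangle$ be the random point of $\mathcal G$ obtained by rounding each coordinate independently to the nearest grid value below or above it, preserving its mean. Write $\circ$ for the coordinatewise product. Define $U^{T+1}=0$ and, for $x\in\mathcal G$,
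$$U^t(x)=\max_{\theta\in\Theta}\Big\{\sum_iR_i^t\,\hat p_i^t(\theta)\,(x_i-2\gamma)+\mathbb E\,U^{t+1}\big(\big\langle x\circ(\mathbf 1-\hat p^t(\theta))\big\rangle\big)\Big\}.\tag{4}$$
The expectation has at most $2^k$ terms and is computed exactly.

The table $U$ can be optimistic, because its later decisions react to rounding noise that a real policy never sees. To extract a policy, GGP maintains both the unrounded vector $\hat q^t$ and a *guide* $x^t\in\mathcal G$. It keeps them close using the penalty
$$\Phi^t(x,q)=\frac1{2\gamma}\sum_iR_i^t(x_i-q_i)^2 .$$

**Algorithm 1: Guided Grid Planning**

1. Compute the vectors $\hat p^t(\theta)$, exactly or by Lemma 4.
2. Compute $U^T,\dots,U^1$ on $\mathcal G$ by Eq. (4).
3. Set $x^1=\hat q^1=\mathbf 1$. For $t=1,\dots,T$:
   - let $\theta^t$ attain the maximum in Eq. (4) at $x^t$;
   - set $\hat q^{t+1}=\hat q^t\circ(\mathbf 1-\hat p^t(\theta^t))$;
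   - let $x^{t+1}$ maximize $U^{t+1}(x)-\Phi^{t+1}(x,\hat q^{t+1})$ over $x\in\mathcal G$.
4. Return the policy $(f^1_{\theta^1},\dots,f^T_{\theta^T})$.

The next lemma explains why the grid need not grow with the horizon.

**Lemma 5.** *The sequence $\boldsymbol\theta$ chosen by GGP satisfies $J_\gamma(\hat p(\boldsymbol\theta))\ge U^1(\mathbf 1)\ge J_{2\gamma}(\hat p(\boldsymbol\theta'))$ for every $\boldsymbol\theta'\in\Theta^T$.*

*Proof.* For the second inequality, write $\hat p=\hat p(\boldsymbol\theta')$. Backward induction on $t$ shows that, for all $x\in\mathcal G$,
$$U^t(x)\ \ge\ \sum_{t'\ge t}\sum_iR_i^{t'}\hat p_i^{t'}\Big(x_i\prod_{t\le t''<t'}(1-\hat p_i^{t''})-2\gamma\Big).$$
The induction step uses $\theta'^{\,t}$ in Eq. (4), together with the facts that the bound is affine in $x$ and that rounding preserves means. Now take $t=1$ and $x=\mathbf 1$.

For the first inequality, fix $t$. Abbreviate $x=x^t$, $q=\hat q^t$, $p=\hat p^t(\theta^t)$ and $\xi=x-q$. Let $y=x\circ(\mathbf 1-p)$.

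Let $\underline y_i\le y_i\le\overline y_i$ be the grid values used to round $y_i$. Since $x_i$ is itself a grid value and $x_i\ge y_i$, we have $\overline y_i\le x_i$. Hence
$$\operatorname{Var}\langle y\rangle_i=(\overline y_i-y_i)(y_i-\underline y_i)\le(x_i-y_i)\gamma^2\le p_i\gamma^2 .$$
The mean of $\langle y\rangle_i-\hat q_i^{t+1}$ is $(1-p_i)\xi_i$. It follows that
$$\mathbb E\big(\langle y\rangle_i-\hat q_i^{t+1}\big)^2\ \le\ (1-p_i)\xi_i^2+p_i\gamma^2\ \le\ \xi_i^2-2\gamma p_i(\xi_i-\gamma),$$
where the last step is $p_i(\xi_i-\gamma)^2\ge0$. Because $R_i^{t+1}\le R_i^t$, we obtain
$$\mathbb E\,\Phi^{t+1}(\langle y\rangle,\hat q^{t+1})\ \le\ \Phi^t(x,q)-\sum_iR_i^tp_i(x_i-q_i-\gamma).\tag{5}$$
By the choice of $\theta^t$,
$$\mathbb E\,U^{t+1}(\langle y\rangle)=U^t(x)-\sum_iR_i^tp_i(x_i-2\gamma).\tag{6}$$

Let $\Psi^t=U^t(x^t)-\Phi^t(x^t,\hat q^t)$. The maximizer $x^{t+1}$ does at least as well as the random point $\langle y\rangle$ does on average. Subtracting Eq. (5) from Eq. (6) therefore gives
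$$\Psi^{t+1}\ \ge\ \Psi^t-\sum_iR_i^t\,\hat p_i^t(\theta^t)\,(\hat q_i^t-\gamma).$$
Sum over $t$. The subtracted terms add up to $J_\gamma(\hat p(\boldsymbol\theta))$, while $\Psi^1=U^1(\mathbf 1)$ and $\Psi^{T+1}=0$. □

### 3.5 Approximation guarantee

**Theorem 2.** *For every eMMDP and all $\varepsilon,\delta\in(0,1/2]$, GGP computes a $(1-\varepsilon)$-optimal policy*

*(a) deterministically, in time $\varepsilon^{-O(k)}\,|S|\,T\,c$;*

*(b) with probability at least $1-\delta$, in time $O(|S|\,T\,c)+\varepsilon^{-O(k)}\,T\,c\,\log(T/\delta)$.*

*If all targets are mobile, (a) can be implemented in time $|S|^{O(\log(1/\varepsilon))}\,T\,\mathrm{poly}(n)$ on every interaction graph.*

*Proof.* Let $g\ge4$ be the least integer with $4\gamma\ln(e/(4\gamma))\le\varepsilon$. Then $g=O(\varepsilon^{-1}\log\varepsilon^{-1})$.

Suppose that the estimates are accurate. For $0\le\lambda\le1$, Lemma 1(a) gives $|\partial J_\lambda/\partial p_i^t|\le R_i^t$ throughout $[0,1]^{k\times T}$. By Eq. (3), every sequence $\boldsymbol\theta$ therefore satisfies
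$$\big|J_\lambda(\hat p(\boldsymbol\theta))-J_\lambda(p(\boldsymbol\theta))\big|\le\gamma\,C(p(\boldsymbol\theta)).\tag{7}$$
Let $\boldsymbol\theta$ be the output of GGP, and let $\boldsymbol\theta'$ be the sequence from Lemma 3 for $\lambda=3\gamma$. Then
$$\begin{aligned}
V(p(\boldsymbol\theta))&\ge J_\gamma(\hat p(\boldsymbol\theta))&&\text{by Eq. (7)}\\
&\ge J_{2\gamma}(\hat p(\boldsymbol\theta'))&&\text{by Lemma 5}\\
&\ge J_{3\gamma}(p(\boldsymbol\theta'))&&\text{by Eq. (7)}\\
&\ge\mathrm{OPT}_{4\gamma}&&\text{by Lemma 3}\\
&\ge(1-\varepsilon)\mathrm{OPT}&&\text{by Lemma 2.}
\end{aligned}$$

We have $|\Theta|=(g+1)^k$ and $|\mathcal G|=(g^2+1)^k$. Steps 2 and 3 thus take $O(Tk2^k|\Theta||\mathcal G|)=\varepsilon^{-O(k)}T$ operations. Tabulating the returned rules takes $|S|T$ COP calls. Computing Step 1 exactly gives (a), and using Lemma 4 gives (b). For the last claim, use $k\le\log_2|S|$ and $c=2^k\,\mathrm{poly}(n,k)$. □

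**Complexity**

The first term in (b) is one COP call per state and time step, which LGM also pays. The second term does not involve $|S|$. There is an absolute constant $c_0$ such that the total is $O(|S|Tc\log(T/\delta))$ whenever every $|S_i|\ge\varepsilon^{-c_0}$.

For fixed $k$, the scheme is fully polynomial. For unbounded $k$, Theorem 1 shows that the exponent in (a) cannot be improved by more than a constant factor under ETH.

## 4 Stationary targets

Stationary targets increase $k$ without increasing $|S|$, so Theorem 2 is not polynomial when there are many of them. We handle them using locality of interaction. Call two locations *neighbors* if some agent can scan both, and let $\Delta$ be the largest number of neighbors of a location. Since $\Delta\le(m+1)a$, the next theorem covers all eMMDPs with bounded action sets and bounded induced width.

**Theorem 3.** *Fix $\varepsilon\in(0,1/2]$ and $\Delta$. For any mixture of mobile and stationary targets, a $(1-\varepsilon)$-optimal policy can be computed deterministically in time polynomial in $N$, $|S|$ and $a^m$.*

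*Proof.* Let $\eta=1/\lceil5/\varepsilon\rceil$ and $\chi=\Delta+1$. Let $p^*$ be the array of an optimal policy.

**Case 1: $\sigma\le\eta$.** Here the objective is nearly concave, and local search suffices. Start from the LGM policy, whose value is at least $\mathrm{OPT}/2$ [Kumar and Zilberstein, 2009]. Replace a single rule whenever this multiplies the value by more than $1+\eta/T$. By Lemma 1(a), the best replacement at a given step is found with $|S|$ COP calls. There are $O(T/\eta)$ replacements.

Let $p$ be the final array and $D$ the gradient of $V$ at $p$. The stopping condition, summed over $t$, gives $D\cdot p^*\le D\cdot p+\eta V(p)$. Lemma 1(a) gives $D\ge0$ and $D\cdot p\le V(p)$.

By Eq. (1), $V$ is concave in the variables $y_i^t=-\ln(1-p_i^t)$, with partial derivatives $(1-p_i^t)D_i^t$. Every policy has $p_i^t\le\sigma$, and hence $p_i^t\le y_i^t\le p_i^t/(1-\sigma)$. Therefore
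$$\begin{aligned}
\mathrm{OPT}-V(p)&\le\sum_{i,t}(1-p_i^t)D_i^t\,(y_i^{*t}-y_i^t)\\
&\le\frac{D\cdot p^*}{1-\sigma}-(1-\sigma)\,D\cdot p\ \le\ (3\sigma+2\eta)V(p),
\end{aligned}$$
where the last step uses $\sigma\le1/2$. Since $3\sigma+2\eta\le\varepsilon$, the policy is $(1-\varepsilon)$-optimal.

**Case 2: $\sigma>\eta$.** Discard stationary targets whose location has fewer than $d$ agents. Merge stationary targets at the same location by adding their rewards. Neither operation changes OPT. Let $\kappa\le\log_2|S|$ be the number of mobile targets.

*Shortening the horizon.* Let $T_0=\min\{T,\lceil\chi\eta^{-2}\ln(1/\eta)\rceil\}$. Set the rewards of stationary targets to zero after time $T_0$. Denote the resulting value by $V'\le V$ and its optimum by $\mathrm{OPT}'$. We claim that
$$\mathrm{OPT}'\ge(1-\eta)\mathrm{OPT}.\tag{8}$$

Color the stationary targets with $\chi$ colors so that neighbors differ. Each color class is feasible in every state. Independently at each step, use the optimal rule with probability $1-\eta$, and otherwise select a uniformly random color class. Let $\tilde p$ be the mean array. By Lemma 1(a) and independence, the expected value is $V'(\tilde p)$, so $\mathrm{OPT}'\ge V'(\tilde p)$.

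Lemma 1(b) shows that each mobile target keeps a $1-\eta$ fraction of its value. For a stationary target $j$, in terms of its rewards before truncation,
$$V_j'(\tilde p)=\sum_t(R_j^t-R_j^{t+1})\big(1-\tilde q_j^{\min(t,T_0)+1}\big).$$
For $t\le T_0$, the last factor is at least $(1-\eta)(1-q_j^{*\,t+1})$ by Lemma 1(b). For $t>T_0$, it is at least $1-\exp(-T_0\eta\sigma/\chi)\ge1-\eta$, because every $\tilde p_j^{t'}\ge\eta\sigma/\chi$. Comparing with Eq. (1) proves Eq. (8). We use $V'$ from now on.

*Splitting the targets.* Call a location *busy* if, at some time $t\le T_0$, it contains a mobile target with probability at least $\eta/\chi$. There are at most $\kappa T_0\chi/\eta$ busy locations. The *level* of a location is its distance from the busy set in the neighbor graph, possibly infinite.

For $\ell\in\{1,\dots,1/\eta\}$, define two instances. The *inner* instance has all mobile targets and the stationary targets of level below $\ell$. The *outer* instance has the stationary targets of level above $\ell$. For some $\ell$, the omitted targets carry at most an $\eta$ fraction of the value of a $V'$-optimal policy. For this $\ell$,
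$$\mathrm{OPT}_{\rm in}+\mathrm{OPT}_{\rm out}\ge(1-\eta)\mathrm{OPT}'.\tag{9}$$
We try every $\ell$ and keep the best resulting policy.

*Solving the two instances.* The inner instance has at most $\kappa(1+T_0\chi^{1/\eta}/\eta)=O(\kappa)$ targets. Theorem 2(a) therefore finds a $(1-\eta)$-optimal policy for it in polynomial time.

In the outer instance, the feasible family does not depend on the state. By Lemma 1(a), each rule of an optimal policy can in turn be replaced by a constant rule without loss. So it suffices to choose $T_0$ joint actions. Give each agent one variable, ranging over its at most $a^{T_0}$ action sequences. The value of a target at $l$ depends only on the variables of $\mathcal A(l)$. Bucket elimination thus finds an optimal outer policy in time $a^{(m+1)T_0}\,\mathrm{poly}(N)$.

*Combining the policies.* In each state, select the targets chosen by the inner policy. At times $t\le T_0$, add each target $j$ chosen by the outer policy, unless a mobile target occupies its location or a neighboring one.

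This set is feasible. Inner and outer stationary targets differ in level by at least 2, so they share no agent. The added targets also share no agent with any mobile target.

At most $\chi$ locations can cause $j$ to be dropped. All have level at least $\ell\ge1$, so none is busy. Hence $j$ is dropped with probability at most $\eta$ at each step, and by Lemma 1(b) it keeps a $1-\eta$ fraction of its value. By Eqs. (8) and (9), the combined policy has
$$V\ge V'\ge(1-\eta)(\mathrm{OPT}_{\rm in}+\mathrm{OPT}_{\rm out})\ge(1-\eta)^3\,\mathrm{OPT}\ge(1-\varepsilon)\mathrm{OPT}.\qquad\square$$

## 5 Conclusion

Neither 2 nor $e/(e-1)$ is an approximation barrier for eMMDPs when running time is measured against the state space. We obtained (1) an approximation scheme for mobile targets on arbitrary networks, with cost linear in the horizon, (2) a matching ETH lower bound on its exponent, and (3) an extension to stationary targets on networks of bounded degree. The main tool is a rounding analysis in which nonincreasing rewards pay for all accumulated error.

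These results are theoretical. The tables of GGP are large, and we have not evaluated it experimentally. Two questions remain open. The first is whether Theorem 3 holds without a bound on $\Delta$. The second is whether time $f(\varepsilon)\,|S|\,\mathrm{poly}(T,c)$ is possible for some function $f$ even when targets have very few locations, which Theorem 1 does not exclude.

## References

[Averboukh, 2014] Y. Averboukh. Extremal shift rule for continuous-time zero-sum Markov games. arXiv:1412.0643, 2014.

[Baker, 1994] B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *Journal of the ACM*, 41(1):153–180, 1994.

[Buchbinder and Feldman, 2024] N. Buchbinder and M. Feldman. Deterministic algorithm and faster algorithm for submodular maximization subject to a matroid constraint. arXiv:2408.03583, 2024.

[Calinescu *et al.*, 2011] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing*, 40(6):1740–1766, 2011.

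[Chen *et al.*, 2026] W. Chen, C. Qian, S. Xing, Y. Zhou, and V. Crawford. Multi-agent reinforcement learning with submodular reward. arXiv:2603.06810, 2026.

[Dechter, 1999] R. Dechter. Bucket elimination: A unifying framework for reasoning. *Artificial Intelligence*, 113(1-2):41–85, 1999.

[Diakonikolas and Yannakakis, 2008] I. Diakonikolas and M. Yannakakis. Succinct approximate convex Pareto curves. In *SODA*, 2008.

[Feige, 1998] U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4):634–652, 1998.

[Fisher *et al.*, 1978] M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey. An analysis of approximations for maximizing submodular set functions-II. *Mathematical Programming Study*, 8:73–87, 1978.

[Knop *et al.*, 2018] D. Knop, M. Pilipczuk, and M. Wrochna. Tight complexity lower bounds for integer linear programming with few constraints. arXiv:1811.01296, 2018.

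[Krasovskii and Subbotin, 1988] N. N. Krasovskii and A. I. Subbotin. *Game-Theoretical Control Problems*. Springer, 1988.

[Kumar and Zilberstein, 2009] A. Kumar and S. Zilberstein. Event-detecting multi-agent MDPs: Complexity and constant-factor approximation. In *IJCAI*, 2009.

[Kumar *et al.*, 2017] R. R. Kumar, P. Varakantham, and A. Kumar. Decentralized planning in stochastic environments with submodular rewards. In *AAAI*, 2017.

[Kushner and Dupuis, 2001] H. J. Kushner and P. Dupuis. *Numerical Methods for Stochastic Control Problems in Continuous Time*. Springer, second edition, 2001.

[Lovejoy, 1991] W. S. Lovejoy. Computationally feasible bounds for partially observed Markov decision processes. *Operations Research*, 39(1):162–175, 1991.

[Sellier, 2023] F. Sellier. Parameterized matroid-constrained maximum coverage. arXiv:2308.06520, 2023.

[Woeginger, 2000] G. J. Woeginger. When does a dynamic programming formulation guarantee the existence of a fully polynomial time approximation scheme (FPTAS)? *INFORMS Journal on Computing*, 12(1):57–74, 2000.

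[Zolfimoselo *et al.*, 2026] Y. Zolfimoselo, N. Geroliminis, and M. Kamgarpour. Cooperative multi-agent reinforcement learning with submodular trajectory rewards. arXiv:2611.04774, 2026.
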